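# A SHORT PROOF OF THE BIAS FORMULA FOR BERNSTEIN-TYPE POLYNOMIALS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $F$ be a distribution function concentrated on $[a,b]$, with the quantile function
$$Q(t)=\inf\{x\mid F(x)\ge t\},\quad 0<t<1,\qquad Q(0)=a,\quad Q(1)=b.$$
Denote by $x_{(1)}\le\dots\le x_{(n)}$ the order statistics of an independent sample from $F$, and put $x_{(0)}=a$, $x_{(n+1)}=b$. For a Borel function $\Phi$, the function $\Psi(t)=\Phi(Q(t))$ can be estimated by the *Bernstein-type polynomial*
$$\mathcal B_n^{[a,b]}(\Phi,t)=\sum_{i=0}^{n+1}\Phi(x_{(i)})\,p_{n+1,i}(t),\qquad p_{N,i}(t)=\binom Ni t^i(1-t)^{N-i}.\tag{1}$$
The main theorem of Lee, Shevlyakov and Vilchevsky [1] states that if $F$ is continuous and $\Psi$ has a bounded fourth derivative on $[0,1]$, then
$$E_F\{\mathcal B_n^{[a,b]}(\Phi,t)\}=\Psi(t)+\frac{t(1-t)}{n+2}\Psi''(t)+o\Big(\frac1n\Big).\tag{2}$$
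Their proof expands $\Psi$ about each node $i/(n+1)$, inserts four central moments of the beta law, treats the five resulting sums separately, and applies Voronovskaya's theorem for Bernstein polynomials.

The left side of (2) is the genuine Bernstein–Durrmeyer operator of Chen [2] and Goodman and Sharma [3], of degree $n+1$, applied to $\Psi$. Thus (2) is also the Voronovskaya formula for this operator, and shorter proofs are available in that setting. The standard one expands $\Psi$ about $t$, so that the work lies in finding the central moments of the operator up to order four. These come either from a recursion (Gonska and Păltănea [4, 5]), or from the images of the monomials [6, Lemma 2.10], whose leading terms must then cancel. Another route sums an identity of Parvanov and Popov [7] between operators of consecutive degrees, using a commutation relation and a Jackson inequality; see [8] for this technique.

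This note keeps the expansion about $t$ and replaces the computation of the moments by a count of nonzero terms. Under the same assumption on $\Psi$, and for any $F$ on $[a,b]$, the argument gives (2) with an explicit remainder of order $t(1-t)/n^2$. It also covers the other three theorems of [1].

Only two classical facts are needed. Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics of a uniform sample on $(0,1)$, let $U_{(0)}=0$, $U_{(n+1)}=1$, and let
$$D_j=U_{(j+1)}-U_{(j)},\qquad 0\le j\le n,$$
be the *spacings*.

**(US1)** The sum of any $i$ prescribed spacings is distributed as $U_{(i)}$, $0\le i\le n+1$.

Indeed, the order statistics have a constant joint density, so $(D_0,\dots,D_n)$ is uniform on the simplex $\{d_j\ge0,\ \sum d_j=1\}$. Its law is therefore invariant under permutations, and the first $i$ spacings add up to $U_{(i)}$.

**(US2)** If $k_0,\dots,k_n$ are nonnegative integers with sum $r$, then
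$$\frac{r!}{k_0!\cdots k_n!}\,E\{D_0^{k_0}\cdots D_n^{k_n}\}=\binom{n+r}{r}^{-1}.$$

To see this, draw $r$ more uniform points. The left side is the probability that, for every $j$, exactly $k_j$ of them fall in the $j$th gap. This event specifies which $r$ of the $n+r$ ranks in the pooled sample belong to the new points, and all $\binom{n+r}{r}$ choices are equally likely.

## 2. The Bernstein-type polynomials and uniform spacings

Since $Q$ is nondecreasing and carries the uniform law to $F$, we may take $x_{(i)}=Q(U_{(i)})$. Then $\Phi(x_{(i)})=\Psi(U_{(i)})$ for $0\le i\le n+1$.

**Theorem 1.** *Suppose that the fourth derivative of $\Psi=\Phi(Q)$ exists and is bounded on $[0,1]$, and put $M_s=\sup|\Psi^{(s)}|$. Then, for all $n\ge1$ and $0\le t\le1$,*
$$\left|E_F\{\mathcal B_n^{[a,b]}(\Phi,t)\}-\Psi(t)-\frac{t(1-t)}{n+2}\Psi''(t)\right|\le\frac{t(1-t)}{(n+2)(n+3)}\Big(M_3+\frac{M_4}{2}\Big).$$
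*In particular, (2) holds uniformly in $t$.*

**Proof.** Keep each spacing with probability $t$, and let $Y$ be the total length kept:
$$Y=\sum_{j=0}^n D_j\xi_j,$$
where $\xi_0,\dots,\xi_n$ are Bernoulli variables with mean $t$, independent of each other and of the spacings. Exactly $i$ spacings are kept with probability $p_{n+1,i}(t)$, and in that case $Y$ is distributed as $U_{(i)}$, by (US1). Hence
$$E_F\{\mathcal B_n^{[a,b]}(\Phi,t)\}=E\Psi(Y).\tag{3}$$

The spacings add up to $1$, so $Y-t=\sum D_j(\xi_j-t)$. Raise this to the power $r$ by the multinomial theorem and take expectations. By independence and (US2),
$$m_r:=E(Y-t)^r=\binom{n+r}{r}^{-1}\sum_{k_0+\dots+k_n=r}\ \prod_{j=0}^nE(\xi_j-t)^{k_j}.\tag{4}$$

Write $v=t(1-t)=E(\xi_j-t)^2$. A term of the sum in (4) vanishes if some $k_j=1$. For $r\ge1$, every remaining term is at most $v$ in absolute value, because $|\xi_j-t|\le1$; for $r=2$ it equals $v$. The number of remaining terms is

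- $0$ for $r=1$;
- $n+1$ for $r=2$ and for $r=3$ (one index equals $r$);
- $(n+1)+\binom{n+1}2=\binom{n+2}2$ for $r=4$ (one index equals $4$, or two equal $2$).

Dividing by $\binom{n+r}{r}$ gives
$$m_1=0,\qquad m_2=\frac{2v}{n+2},\qquad |m_3|\le\frac{6v}{(n+2)(n+3)},\qquad m_4\le\frac{12v}{(n+3)(n+4)}.\tag{5}$$

Finally, $0\le Y\le1$, and Taylor's formula at $t$ with the fourth-order Lagrange remainder yields
$$\Big|E\Psi(Y)-\Psi(t)-m_1\Psi'(t)-\frac{m_2}2\Psi''(t)\Big|\le\frac{M_3|m_3|}{6}+\frac{M_4m_4}{24}.\tag{6}$$
Substituting (3) and (5) into (6) proves the theorem. ∎

**Example 1.** Let $F$ be uniform on $[0,1]$ and $\Phi(u)=u^3$. For $r=3$, each of the $n+1$ remaining terms in (4) equals $v(1-2t)$. Therefore
$$E_F\{\mathcal B_n^{[0,1]}(u^3,t)\}=t^3+\frac{t(1-t)}{n+2}\,6t+\frac{6t(1-t)(1-2t)}{(n+2)(n+3)},$$
in agreement with [1, Example 1]. Here $M_3=6$ and $M_4=0$. Letting $t\to0$ shows that the coefficient of $M_3$ in Theorem 1 cannot be reduced.

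For unbounded distributions, one or both endpoints are left out of the estimator. Put $\alpha=1$ if the lower endpoint is omitted and $\alpha=0$ otherwise, and define $\beta$ in the same way for the upper endpoint. An omitted endpoint may be infinite. Set
$$\mathcal B_n^{\alpha,\beta}(\Phi,t)=\sum_{i=0}^{N}\Phi(x_{(i+\alpha)})\,p_{N,i}(t),\qquad N=n+1-\alpha-\beta.$$
The choices $(\alpha,\beta)=(0,1),(1,0),(1,1)$ give the polynomials (8), (9), (10) of [1]. In the last two of those formulas, the printed $x_{(i)}$, $0\le i\le n-1$, has to be read as $x_{(i+1)}$. The next statement therefore contains Theorems 2–4 of [1].

**Theorem 2.** *Let $\alpha,\beta\in\{0,1\}$. Suppose that $\Psi=\Phi(Q)$, extended by continuity at any omitted endpoint, has a bounded fourth derivative on $[0,1]$. Then, uniformly in $0\le t\le 1$,*
$$E_F\{\mathcal B_n^{\alpha,\beta}(\Phi,t)\}=\Psi(t)+\frac{\alpha(1-t)-\beta t}{n+1}\Psi'(t)+\frac{t(1-t)}{n+2}\Psi''(t)+O\Big(\frac1{n^2}\Big).$$

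**Proof.** Define $Y$ as before, but let only the $\xi_j$ with $j<N$ be random. Of the other $\alpha+\beta$, set $\alpha$ equal to $1$ and $\beta$ equal to $0$. Now $i+\alpha$ spacings are kept with probability $p_{N,i}(t)$, so (3) holds for $\mathcal B_n^{\alpha,\beta}$. Formulas (4) and (6) remain valid.

Each term of the sum in (4) is at most $1$ in absolute value, and vanishes if $k_j=1$ for some $j<N$. For $r=1$, only the constant $\xi_j$ contribute. For $r=2$, there remain $N$ terms equal to $v$ and at most three others. Thus
$$m_1=\frac{\alpha(1-t)-\beta t}{n+1},\qquad m_2=\frac{2v}{n+2}+O(n^{-2}).$$
In general, a nonzero term has $k_j>0$ for at most $\lfloor r/2\rfloor$ indices $j<N$, so there are $O(n^{\lfloor r/2\rfloor})$ such terms. Division by $\binom{n+r}r$ shows that $m_3$ and $m_4$ are $O(n^{-2})$. All the implied constants are absolute, and (6) finishes the proof. ∎

**Example 2.** For $\alpha=\beta=1$, the three extra terms with $r=2$ are $(1-t)^2$, $-t(1-t)$ and $t^2$. Their sum is $1-3v$, whence
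$$m_1=\frac{1-2t}{n+1},\qquad m_2=\frac{2(n-4)t(1-t)+2}{(n+1)(n+2)}.$$
These are the known moments of the Bernstein–Durrmeyer operator of degree $n-1$, studied by Derriennic [9].

## 3. Final remarks

The bounds (5) also give (2), in the usual way, when $\Psi$ is only bounded, Borel, and twice differentiable at the given point $t$. For each $\varepsilon>0$ there is then a constant $C_\varepsilon$ such that $\Psi(u)$ differs from its quadratic Taylor polynomial at $t$ by at most $\varepsilon(u-t)^2+C_\varepsilon(u-t)^4$ on $[0,1]$. The error in (2) is thus at most $\varepsilon m_2+C_\varepsilon m_4$, and is therefore $o(1/n)$.

The simplification comes from (3), which turns the deviation $Y-t$ into a weighted sum of independent centered variables. The orders of its moments can then be read off from which terms are zero. The proof of Theorem 1 evaluates no beta integral, uses no recursion or differential identity, requires no cancellation between terms, and assumes no property of Bernstein polynomials.

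Formula (2) and the moments themselves are known, and the ingredients of the proof have their own history. Property (US2) is Dirichlet's integral, obtained here by Bayes' billiard-table argument. The variable $Y$ is a Dirichlet mean [10], namely Rubin's Bayesian bootstrap mean [11] of Bernoulli trials. Expectations over Dirichlet weights are B-spline averages, so (3) is close to the spline viewpoint from which the operator arose in [3]. A representation of the Bernstein–Durrmeyer kernel by a binomial draw followed by a beta draw is used in [12]. The closest calculation to (4) appears in work on voting games: Boratyn et al. [13, Theorem 16] find the characteristic function of $Y-\frac12$ at $t=\frac12$ by the same use of Dirichlet moments. The contribution of this note is to prove the bias formula by combining (3) with (4), a derivation I have not found in the literature.
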